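# Memory Limits of Bayesian Online Ranking for the Thurstone-Mosteller Model: Optimality of Marginal Filtering and Incompressibility of the Exact Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Online rating systems keep one belief per item and discard the comparisons, whereas the exact posterior of the Thurstone-Mosteller model is a unified skew-normal distribution that retains all of them. Could some other compact summary rank as accurately as the exact posterior? We answer this question for $N$ items and $O(N)$ comparisons against random opponents, with no restriction on computation. First, no algorithm with $o(N\log N)$ bits of memory has an asymptotically better expected Kendall's $\tau$ than the marginal filter, which applies Bayes' rule, keeps only the marginals, and needs $O(N)$ bits. This remains true under active sampling from large pools of opponents, where it reduces the Bayesian decision problem to a finite-dimensional program. Second, for uniformly random rounds, attaining the accuracy of the exact posterior requires, to first order, as many bits as storing every past comparison. Third, there are schedules on which the ratio between the two risks is arbitrarily large.

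**Keywords:** Thurstone-Mosteller model, online ranking, assumed-density filtering, memory lower bounds, active sampling, Kendall's $\tau$.

## 1 Introduction

Bayesian methods for ranking from a stream of pairwise comparisons usually replace the posterior by a small summary. Glicko [Glickman, 1999], TrueSkill [Herbrich et al., 2006], Crowd-BT [Chen et al., 2013] and the approximated knowledge gradient method [Chen et al., 2016] all store a few numbers per item.

Author One et al. [n.d.] argue that the errors of such summaries accumulate and damage the ranking. Following Durante [2019], they work with the exact posterior of the Thurstone-Mosteller (TM) model, which is a *unified skew-normal* (SUN) distribution, and they report better accuracy in simulations. However, the parameters of this distribution contain the entire data set.

Experiments with particular approximations leave two questions open. What is the best that a compact summary can do? How large must a summary be to do as well as the exact posterior? The following example shows what is at stake.

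**Example 1.** *Item $a$ beats item $b$, and later $b$ beats a third item. The second result raises the exact posterior of $a$. A rating system leaves $a$ unchanged, because it has forgotten whom $a$ played. Storing that link costs $\log_2N$ bits. Yet the first result creates less than one bit of mutual information between the two scores. It is therefore conceivable that $O(1)$ bits per item, spent on posterior samples, a low-rank covariance correction or a learned hidden state, could recover part of the loss.*

In this paper, we show that they recover asymptotically none of it. Each bit of memory carries only $O(1/\log N)$ nats of information about the scores beyond the filtered marginals.

**Contributions.** Our results are the following.

- We prove that the marginal filter is asymptotically optimal among all algorithms with $o(N\log N)$ bits, whether comparisons arrive in rounds or one at a time (Theorems 1–3).
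- We determine the optimal risk of memory-limited active ranking when opponents are drawn from large pools (Theorem 4).
- We find the memory needed to match the exact posterior under uniformly random rounds, including the leading constant (Theorem 5).
- We show that limited memory can increase the risk by an arbitrarily large factor (Proposition 1).

**Organization.** Section 2 discusses earlier work. Section 3 defines the model and establishes the optimality of the filter. Section 4 treats active sampling, Section 5 treats the exact posterior, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Approximate Bayesian Filtering.** Projecting the posterior onto a tractable family after each observation is known as assumed-density filtering [Opper, 1998]. The projection onto marginals was analyzed by Boyen and Koller [1998], who bound its error for mixing dynamics. Duffield et al. [2023] describe rating systems in these terms. Dangauthier et al. [2007] identify the loss in Example 1 and repair it by revisiting stored games, and Cantwell and Moore [2022] run belief propagation on the stored comparison graph. For community detection, Wu et al. [2021] prove limitations of local streaming algorithms and leave general bounded-memory algorithms open.

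**In This Paper,** the filter is the classical one. The new statement is that it cannot be improved by any method of comparable memory, whether local or not and whether Bayesian or not.

**Memory Lower Bounds.** Random matchings underlie the communication bound of Gavinsky et al. [2007] and the $\Omega(N)$ streaming bound for Max-Cut of Kapralov and Krachun [2019]; see the survey of Singer [2025]. Bounds of order $N\log N$ are known for specially constructed graph streams [Sun and Woodruff, 2015, Liu et al., 2026]. Assadi and Wang [2020] study noisy comparisons when few items can be stored. The closest technique appears in OpenAI [2026], where posterior replicas bound the information in a finite message for Gaussian regression. We also use replicas, together with a sequential form of the contrastive information bound of van den Oord et al. [2018].

**By Comparison,** small-memory algorithms learn a great deal in our problem, and the task is to identify exactly how much. Our bounds give the limiting optimal risk and a sharp memory threshold.

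## 3 Bayesian Ranking with Limited Memory

We first describe the protocol (Sec. 3.1) and the filter (Sec. 3.2). We then prove optimality for rounds (Sec. 3.3) and for single comparisons (Sec. 3.4).

### 3.1 Basic Setup

The scores $\theta_1,\dots,\theta_N$ are independent $\mathcal N(0,\sigma^2)$ variables. Given $\boldsymbol\theta$, comparisons are independent. Comparing $i$ with $j$ gives $y\in\{\pm1\}$, where $y=1$ means that $i$ wins, with probability

$$f_y(\theta_i,\theta_j)=\Phi\big(y(\theta_i-\theta_j)/\sqrt2\big).$$

A ranking $\pi$ is a permutation of $\{1,\dots,N\}$, and larger values are better. Its risk is the expected fraction of discordant pairs,

$$\mathrm{Risk}(\pi)=\binom N2^{-1}\,\mathbb E\,\#\{(i,j):\pi(i)>\pi(j),\ \theta_i<\theta_j\}.$$

This is $1-\mathbb E\tau$ in the normalization of Author One et al. [n.d.].

An algorithm runs for $k$ rounds and carries a state $S_r\in\{0,1\}^s$ from round $r$ to round $r+1$, with $S_0$ constant. Let $2\le n\le N$. Round $r$ has three steps.

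1. From $S_{r-1}$, the algorithm chooses at most $N/n$ *pools* $(A_j,B_j)$. These sets of items are all disjoint, and $|A_j|=|B_j|$. The other items rest.
2. In each pool, an independent uniform bijection $A_j\to B_j$ is drawn, and the matched items are compared. We write $M$ for the matching and $Y$ for the outcomes.
3. From $S_{r-1}$, the pools, $M$ and $Y$, the algorithm computes $S_r$ if $r<k$, and a ranking $\pi$ if $r=k$.

Steps 1 and 3 may use fresh randomness and unlimited time and workspace. A random seed that can be reread for free changes nothing, since we may condition on it.

Pools describe matchmaking by rating bands and Swiss pairing with random draws. In the *uniform schedule*, $N$ is even and the single pool of each round is a fresh uniform bisection. Each round is then a uniform perfect matching, and $n=N$.

Logarithms and entropies are natural unless indicated. The parameters $k$ and $\sigma$ are fixed, and $C$ denotes constants depending only on them.

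### 3.2 The Marginal Filter

The *record* $Z_i^r$ of item $i$ is its history with all names removed. Initially $Z_i^0=\varnothing$. An item with record $z$ gets the record $(z)$ if it rests. It gets $(z,z',y)$ if it meets an item with record $z'$ and its own result is $y$. The set $\mathcal Z_r$ of possible records after $r$ rounds is finite and does not depend on $N$.

Each record has a *belief*, given by $\mu_\varnothing=\mathcal N(0,\sigma^2)$, $\mu_{(z)}=\mu_z$ and

$$\mu_{(z,z',y)}(x)=\frac{\mu_z(x)\int f_y(x,x')\mu_{z'}(x')\,dx'}{q(y\mid z,z')},\tag{1}$$

where $q(y\mid z,z')$ is the normalizing constant. For a vector $Z$ of records, put $\mu_Z=\bigotimes_i\mu_{Z_i}$. For independent $X\sim\alpha$ and $X'\sim\beta$, put $p(\alpha,\beta)=\Pr(X<X')$. The loss predicted by the beliefs is

$$\widehat\ell(\pi)=\binom N2^{-1}\sum_{\pi(i)>\pi(j)}p\big(\mu_{Z_i^k},\mu_{Z_j^k}\big).\tag{2}$$

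**Algorithm 1** Marginal Filter

**Input** The comparisons, round by round.
**Output** A ranking $\pi_F$.

1. Give every item the record $\varnothing$.
2. After each round, update the records and discard the matching.
3. Return a minimizer $\pi_F$ of Eq. (2).

The filter stores $O(N)$ bits. Elo ratings and two-player TrueSkill ratings, even in exact arithmetic, are functions of the records.

### 3.3 Optimality of the Marginal Filter

We measure what an algorithm knows beyond the filter by

$$\Lambda_r=\mathbb E\,\mathrm{KL}\big(P(\boldsymbol\theta\mid Z^r,S_r)\,\big\|\,\mu_{Z^r}\big).$$

The following lemma controls its growth over one round.

**Lemma 1.** *Let $r\le k$. Let $W$ be a finitely valued random variable that determines a vector $Z\in\mathcal Z_{r-1}^N$ and at most $N/n$ pools. Given $(\boldsymbol\theta,W)$, generate $(M,Y)$ as in Step 2, and let $Z'$ be the updated records. Let $S'$ be a finitely valued function of $(W,M,Y)$ and fresh randomness. Put*

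$$\lambda=\mathbb E\,\mathrm{KL}\big(P(\boldsymbol\theta\mid W)\,\|\,\mu_Z\big),$$

*and let $\lambda^\circ\le\lambda$ be the same quantity with both laws restricted to the items in the pools. Then*

$$\mathbb E\,\mathrm{KL}\big(P(\boldsymbol\theta\mid Z',S')\,\|\,\mu_{Z'}\big)\le\lambda+\lambda^\circ+C\left(\frac{H(S')}{\log n}+\frac N{\sqrt n}\right).$$

The proof is in A.1. Its idea is to draw $L\asymp\log n$ independent samples from the posterior. So few samples do not identify who played whom, and once the matching is hidden they look almost like samples from the filter. The state $S'$ is equally informative about each sample. Its entropy must therefore be shared among all $L$ of them.

**Theorem 1.** *Put $\eta=s/(N\log n)+n^{-1/2}$. Every algorithm satisfies $\Lambda_r\le C\eta N$ for all $r<k$.*

The dependence on $s$ has the right order. In the first uniform round, storing one pair costs $O(\log N)$ bits and adds a positive constant to $\Lambda_1$.

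**Theorem 2.** *Let $\pi$ be the output of any algorithm, and let $\pi_F$ be the output of Alg. 1 on the same comparisons. Then*

$$\mathrm{Risk}(\pi)\ge\mathrm{Risk}(\pi_F)-C\sqrt\eta,\qquad\big|\mathrm{Risk}(\pi_F)-\mathbb E\min\widehat\ell\,\big|\le C\sqrt\eta .$$

*In particular, with a bounded number of pools, no algorithm with $s=o(N\log N)$ is asymptotically better than the marginal filter.*

Both theorems are proved in A.2.

### 3.4 Comparisons Arriving One at a Time

The conclusion does not depend on the round structure. Suppose that $T=\lfloor cN\rfloor$ independent uniform ordered pairs of distinct items are compared in sequence, with $c>0$ fixed. An algorithm keeps $s$ bits after each comparison and computes its ranking from its final state. The filter updates the two records involved in each comparison and leaves the others unchanged.

**Theorem 3.** *In this model the filter uses $O(N)$ bits in expectation, and every algorithm with $s=o(N\log N)$ satisfies $\mathrm{Risk}(\pi)\ge\mathrm{Risk}(\pi_F)-o(1)$.*

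The proof is in A.3.

## 4 Bayesian Active Sampling with Limited Memory

Chen et al. [2016] and Author One et al. [n.d.] formulate active ranking as a Markov decision process with exponentially many states. With limited memory and large pools, it has a deterministic limit whose size does not depend on $N$.

A *flow* with budget $c$ consists of probability vectors $m_r$ on $\mathcal Z_r$, for $0\le r\le k$, and symmetric nonnegative matrices $\kappa_r$ indexed by $\mathcal Z_{r-1}$, for $1\le r\le k$, such that

$$m_r(z,z',y)=\kappa_r(z,z')\,q(y\mid z,z'),\tag{3}$$

$$m_r((z))=m_{r-1}(z)-\sum_{z'}\kappa_r(z,z'),\qquad\sum_{r,z,z'}\kappa_r(z,z')\le2c.\tag{4}$$

Here $\kappa_r(z,z')$ represents the fraction of items that have record $z$ and meet an opponent with record $z'$. The flows form a compact polytope. Define

$$R(m)=\min_{\succ}\Big[2\sum_{z\succ z'}m(z)m(z')\,p(\mu_z,\mu_{z'})+\frac12\sum_zm(z)^2\Big],\qquad V_k(c)=\min_{\text{flows}}R(m_k),$$

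where $\succ$ ranges over the linear orders of $\mathcal Z_k$.

**Theorem 4.** *Suppose that $n\to\infty$ and $s=o(N\log n)$. Every sequence of algorithms making at most $cN$ comparisons satisfies $\liminf\mathrm{Risk}(\pi)\ge V_k(c)$. The limit $V_k(c)$ is attained by an algorithm that stores only the records and uses a bounded number of pools.*

The proof is in A.4. Thus the filter suffices for choosing the comparisons as well as for ranking.

**Remark 1.** *Some randomness in the pairing is necessary. An algorithm that chooses every pair deterministically can reconstruct all its data from the $O(N)$ outcome bits. The Gaussian assumptions, on the other hand, are not needed so far. The proofs of Theorems 1–4 apply to any independent identically distributed scores with a positive density, and to any $f_y(x,x')=F(y(x-x'))$ with $F$ positive and increasing and $F(x)+F(-x)=1$. This includes the Bradley-Terry-Luce model.*

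## 5 Memory Cost of the Exact Posterior

Let $R_N^*$ be the smallest risk of a ranking computed from all the data. It is attained by maximizing the expected Kendall's $\tau$ under the SUN posterior. For the uniform schedule, an algorithm attains $R_N^*$ by storing the first $k-1$ rounds. This takes $s^*+O(N)$ bits, where

$$s^*=\frac{(k-1)N}{2}\log_2N .$$

Our next result shows that no fixed fraction of this memory can be saved.

**Theorem 5.** *Consider the uniform schedule with $k\ge2$. For every $\delta\in(0,1)$ there is $\varepsilon=\varepsilon(\delta,k,\sigma)>0$ such that, for all large even $N$, every algorithm with $s\le(1-\delta)s^*$ satisfies*

$$\mathrm{Risk}(\pi)\ge R_N^*+\varepsilon .$$

The proof is in A.5. A nearly optimal rank for item $a$ must respond to the last results of the former opponents of $a$. A bounded quantity can correlate appreciably with only boundedly many independent results. The state therefore yields a short list of candidates for almost every former opponent, and these lists determine the comparison graph up to a small fraction of its entropy.

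The theorem also applies to the error in posterior probabilities measured in Example 1 of Author One et al. [n.d.].

**Corollary 1.** *Under the assumptions of Theorem 5, any estimates $\widehat P_{ij}$ output by the algorithm satisfy*

$$\mathbb E\sum_{i<j}\big|\Pr(\theta_i>\theta_j\mid\text{all data})-\widehat P_{ij}\big|\ge\frac\varepsilon2\binom N2 .$$

To summarize, let $s=\alpha s^*$ and $N\to\infty$. The optimal risk approaches that of the filter as $\alpha\downarrow0$. It stays bounded away from $R_N^*$ for every $\alpha<1$, and it equals $R^*_N$ for every $\alpha>1$. On other schedules the gap can be large.

**Proposition 1.** *For every $\Gamma>0$ there are $\sigma$, $k$ and a non-adaptive schedule with one pool per round, defined for $N$ divisible by a fixed integer, on which every sequence of algorithms with $s=o(N\log N)$ satisfies $\mathrm{Risk}(\pi)\ge\Gamma R_N^*$ for all large $N$.*

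The proof is in A.6.

## 6 Conclusions and Discussions

For sparse comparisons against random opponents, we have identified the best compact approximation of the posterior and the memory cost of exactness. Among methods with $o(\log N)$ bits per item, accurate marginal updates are all that matters. Improving on them requires memory on the scale of opponents' names, and under uniform rounds, matching the exact posterior requires almost all of those names.

Several questions remain. We have not determined the optimal risk at $s=\alpha s^*$ for $0<\alpha<1$. Our constants deteriorate quickly with $k$, and the constant $\varepsilon$ in Theorem 5 comes from a compactness argument, so the results are asymptotic. It would also be useful to extend Theorem 5 to adaptive schedules.

## Appendix A Proofs

We use three standard facts about relative entropy [Boucheron et al., 2013, Chapter 4].

- **(F1) Chain rule.** If $X,X'$ are discrete and the law $\nu$ is determined by $X$, then
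$$\mathbb E\,\mathrm{KL}(P(\xi\mid X,X')\|\nu)=\mathbb E\,\mathrm{KL}(P(\xi\mid X)\|\nu)+I(\xi;X'\mid X).$$
The last term lies between $0$ and $H(X'\mid X)$.
- **(F2) Shearer's inequality.** Let $\nu$ be a product law, and let $E$ be a random set containing each coordinate with probability at most $u$. Then the marginals on $E$ satisfy $\mathbb E\,\mathrm{KL}(P_E\|\nu_E)\le u\,\mathrm{KL}(P\|\nu)$. This follows by expanding both sides coordinate by coordinate and applying (F1). In particular, the divergences of the single coordinates sum to at most $\mathrm{KL}(P\|\nu)$.
- **(F3) Change of measure.** $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$.

### A.1 Proof of Lemma 1 for a Single Round

For $\gamma=(z,z',y)$, let

$$J_\gamma(x,x')=\frac{\mu_z(x)\mu_{z'}(x')f_y(x,x')}{q(y\mid z,z')},\qquad w_\gamma(x,x')=\frac{J_\gamma(x,x')}{\mu_{(z,z',y)}(x)\,\mu_{(z',z,-y)}(x')}.$$

The denominator of $w_\gamma$ is the product of the marginals of $J_\gamma$. Hence

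$$\int w_\gamma(x,x')\,\mu_{(z,z',y)}(x)\,dx=1\quad\text{for every }x'.\tag{5}$$

**Lemma 2.** *The number $\chi_\gamma=\iint w_\gamma J_\gamma$ is finite.*

*Proof.* By symmetry take $y=1$. Write $f=f_1$, $\alpha=\mu_z$ and $\beta=\mu_{z'}$. The function $g(x)=\int f(x,x')\beta(dx')$ is increasing, the function $h(x')=\int f(x,x')\alpha(dx)$ is decreasing, and

$$\chi_\gamma=\iint\frac{f(x,x')^2}{g(x)h(x')}\,\alpha(dx)\beta(dx').$$

Since $f\le1$, the region $x\ge0$ contributes at most $1/g(0)$, and the region $x'\le0$ contributes at most $1/h(0)$. If $x<0<x'$, monotonicity gives $g(x)\ge f(x,x')\beta((-\infty,0])$ and $h(x')\ge f(x,x')\alpha([0,\infty))$. So the integrand is bounded on the remaining region. ∎

*Proof of Lemma 1.* Assume $\lambda<\infty$. Let $\chi\ge2$ bound the finitely many $\chi_\gamma$, and put $L=\lceil\log n/(2\log\chi)\rceil$.

**Step 1: a reference law.** Let $D=(W,M,Y)$. Define $Q$ by changing the conditional law of $\boldsymbol\theta$ given $W$ to $\mu_Z$, keeping the law of $W$ and the mechanism that generates $(M,Y)$. Then $\mathrm{KL}(P\|Q)=\lambda$. By the chain rule,

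$$\lambda=\lambda_1+\lambda_2,\qquad\lambda_1=\mathrm{KL}(P_D\|Q_D),\qquad\lambda_2=\mathbb E\,\mathrm{KL}\big(P(\boldsymbol\theta\mid D)\|Q(\boldsymbol\theta\mid D)\big).\tag{6}$$

The outcomes depend only on the scores $\boldsymbol\theta^\circ$ of the items in the pools. The same argument therefore gives

$$\mathbb E\,\mathrm{KL}\big(P(\boldsymbol\theta^\circ\mid D)\|Q(\boldsymbol\theta^\circ\mid D)\big)\le\lambda^\circ.\tag{7}$$

By Bayes' rule,

$$Q(\boldsymbol\theta\mid D)=\mu_{Z'}(\boldsymbol\theta)\prod_{(a,b)\in M}w_{Z'_a}(\theta_a,\theta_b).\tag{8}$$

Let $G=(W,Z')$. It determines the result of every item, so $D$ and $(G,M)$ determine each other. For each pool $j$ and each $\gamma=(z,z',y)$, form a *cell*. Its left side consists of the items of $A_j$ with new record $(z,z',y)$, and its right side of the items of $B_j$ with new record $(z',z,-y)$. The two sides have a common size $m$.

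A matching is compatible with $G$ exactly when it pairs the two sides of each cell. There are $\Omega=\prod_{\text{cells}}m!$ such matchings. They are equally likely under $Q(\cdot\mid G)$, because they share the same product of factors $q(y\mid z,z')$. Therefore

$$\mathbb E\log\Omega-H(M\mid G)=\mathbb E\,\mathrm{KL}\big(P(M\mid G)\|Q(M\mid G)\big)\le\lambda_1.\tag{9}$$

**Step 2: replicas.** Given $D$, draw $\Theta=(\boldsymbol\theta^1,\dots,\boldsymbol\theta^L)$ from $P(\boldsymbol\theta\mid D)^{\otimes L}$, independently of $S'$. Each $(\boldsymbol\theta^l,D,S')$ has the law of $(\boldsymbol\theta,D,S')$. For any $X$ that determines $Z'$, put

$$\Delta(X)=\mathbb E\,\mathrm{KL}\big(P(\Theta\mid X)\,\|\,\mu_{Z'}^{\otimes L}\big).$$

Let $\Lambda'$ be the quantity to be bounded. By (F2) and (F1),

$$L\Lambda'\le\Delta(Z',S')\le\Delta(G,S')\le\Delta(G)+H(S').\tag{10}$$

For $a$ and $b$ on the left and right of a cell of type $\gamma$, define $K(a,b)=\prod_{l=1}^Lw_\gamma(\theta_a^l,\theta_b^l)$. By (F1) and Eq. (8),

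$$\Delta(G)=\Delta(D)-I(\Theta;M\mid G)=L\lambda_2+\mathbb E\sum_{(a,b)\in M}\log K(a,b)-I(\Theta;M\mid G).\tag{11}$$

The sum is integrable by (F3), since both $w_\gamma$ and $1/w_\gamma$ are integrable under $J_\gamma$.

**Step 3: guessing the matching.** Given $(\Theta,G)$, guess $M$ as follows. In each cell, list the left items as $a_1<\dots<a_m$. In this order, assign to $a_j$ an unused right item $b$ with probability proportional to $K(a_j,b)$.

Let $b_j$ be the true partner of $a_j$, and define

$$\Psi_j=\frac1{m-j+1}\sum_{i=j}^mK(a_j,b_i).$$

Let $\Psi$ be the product of the $\Psi_j$ over all $j$ and all cells. The guess equals $M$ with probability $\prod_{(a,b)\in M}K(a,b)/(\Omega\Psi)$. Entropy is at most cross-entropy, so

$$H(M\mid\Theta,G)\le\mathbb E\log\Omega+\mathbb E\log\Psi-\mathbb E\sum_{(a,b)\in M}\log K(a,b).$$

We combine this with Eqs. (9) and (11). The terms $\log K$ cancel, and we obtain

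$$\Delta(G)\le L\lambda_2+\lambda_1+\mathbb E\log\Psi.\tag{12}$$

**Step 4: bounding $\Psi$.** Fix $D$, and suppose for the moment that the replicas are drawn from $Q(\cdot\mid D)^{\otimes L}$. The matched pairs are then independent, with laws $J_\gamma^{\otimes L}$. Within a cell, $\Psi_j$ involves only the pairs $j,\dots,m$. Integrate it over pair $j$, with the later pairs fixed. The term $K(a_j,b_j)$ gives $\chi_\gamma^L$, and every other term gives $1$ by Eq. (5). Integrating in the order $j=1,\dots,m$ yields

$$\log\mathbb E_Q[\Psi\mid D]=\sum_{\text{cells}}\sum_{t=1}^m\log\Big(1+\frac{\chi_\gamma^L-1}t\Big)\le\chi^L\sum_{\text{cells}}\Big(\log n+\frac mn\Big)\le\frac{CN\log n}{\sqrt n}.$$

Here we used $\sum_{t\le m}1/t\le\log n+m/n$, the bound $\chi^L\le\chi\sqrt n$, and the fact that there are at most $CN/n$ cells.

Since $\Psi$ involves only items in the pools, (F3) and Eq. (7) give

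$$\mathbb E\log\Psi\le L\lambda^\circ+\frac{CN\log n}{\sqrt n}.$$

Insert this in Eqs. (12) and (10), and divide by $L$. The lemma follows from $\lambda_2+\lambda_1/L\le\lambda$. ∎

### A.2 Proof of Theorems 1 and 2 for the Optimality of the Filter

*Proof of Theorem 1.* Apply Lemma 1 with $W=(Z^{r-1},S_{r-1},\text{pools})$ and $S'=S_r$. The pools are conditionally independent of $\boldsymbol\theta$ given $(Z^{r-1},S_{r-1})$, so $\lambda=\Lambda_{r-1}$. Thus $\Lambda_r\le2\Lambda_{r-1}+C\eta N$. Since $\Lambda_0=0$, the theorem follows. ∎

*Proof of Theorem 2.* Take $W$ as above with $r=k$, and use $D$ and $Q$ from A.1. By Eq. (6),

$$\mathbb E\,\mathrm{KL}\big(P(\boldsymbol\theta\mid D)\|Q(\boldsymbol\theta\mid D)\big)\le\Lambda_{k-1}.$$

The law $Q(\cdot\mid D)$ is a product over blocks of one or two items. A uniform pair $\{i,j\}$ meets a given block with probability at most $4/N$. By (F2), Pinsker's inequality and Jensen's inequality, the two conditional laws of $(\theta_i,\theta_j)$ are at average total variation distance at most $\sqrt{2\Lambda_{k-1}/N}$.

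Under $Q(\cdot\mid D)$, the law of $(\theta_i,\theta_j)$ is $\mu_{Z_i^k}\otimes\mu_{Z_j^k}$ unless $i$ and $j$ were matched in round $k$. Hence every ranking $\pi'$ computed from $D$ and fresh randomness satisfies

$$\big|\mathrm{Risk}(\pi')-\mathbb E\widehat\ell(\pi')\big|\le\sqrt{2\Lambda_{k-1}/N}+\frac1{N-1}\le C\sqrt\eta.\tag{13}$$

This applies to both $\pi$ and $\pi_F$, and $\widehat\ell(\pi)\ge\widehat\ell(\pi_F)=\min\widehat\ell$. ∎

### A.3 Proof of Theorem 3 for Single Comparisons

Let $v_i$ count the nested triples in the record of $i$. Comparing $i$ with $j$ increases $\sum_lv_l$ by $v_i+v_j+2$. So each step multiplies $\mathbb E(N+\sum_lv_l)$ by $1+2/N$, and this expectation never exceeds $e^{2c}N$. The records therefore have a prefix code of expected length $O(N)$. Append them to the state of the algorithm. The enlarged state has entropy $o(N\log N)$, and both $\pi$ and $\pi_F$ are computed from it.

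Fix an integer $k$, and cut the stream into $k$ batches of length at most $\lceil T/k\rceil$. Call a comparison *isolated* if it shares no item with another comparison of its batch. For large $N$, a given item appears in a batch with probability at most $3c/k$. The expected number of non-isolated comparisons in a batch is at most $4\lceil T/k\rceil^2/N\le5c^2N/k^2$.

Let $Z^r$ be the auxiliary records obtained by treating the isolated comparisons of each batch as a round and ignoring the others. Define $\Lambda_r$ from $Z^r$ and the enlarged state after batch $r$.

For batch $r$, let $W$ consist of:

- $Z^{r-1}$ and the previous enlarged state;
- the non-isolated comparisons, with their times and outcomes;
- the sets $A$ and $B$ of first and second items of the isolated comparisons.

Given $(\boldsymbol\theta,W)$, the isolated comparisons form a uniform bijection $A\to B$, placed in the remaining times in an independent uniform order. So Lemma 1 applies with $n=N$.

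Apart from the outcomes, the new components of $W$ are independent of $\boldsymbol\theta$ and of the past. Before these outcomes are revealed, the full divergence is thus $\Lambda_{r-1}$, and the divergence on $A\cup B$ is at most $(3c/k)\Lambda_{r-1}$ by (F2). By (F1), revealing them adds at most $5c^2N/k^2$ to each. Hence

$$\Lambda_r\le(1+3c/k)\Lambda_{r-1}+10c^2N/k^2+o(N),$$

and $\Lambda_k\le10c^2e^{3c}N/k+o(N)$.

Call an item *affected* once it takes part in a non-isolated comparison or meets an affected item. An unaffected item has the same belief under the auxiliary records as under the true ones. The expected number $u_r$ of affected items after batch $r$ satisfies

$$u_r\le(1+3c/k)u_{r-1}+10c^2N/k^2,$$

so $u_k\le10c^2e^{3c}N/k$.

As in Eq. (13), every ranking $\pi'$ computed from the final enlarged state now satisfies

$$\big|\mathrm{Risk}(\pi')-\mathbb E\widehat\ell(\pi')\big|\le\sqrt{\Lambda_k/N}+2u_k/N,$$

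where $\widehat\ell$ uses the true records. Apply this to $\pi$ and $\pi_F$, let $N\to\infty$, and then let $k\to\infty$. ∎

### A.4 Proof of Theorem 4 for the Optimal Active Risk

Let $\widehat m_r$ be the empirical distribution of the records after round $r$. Let $\widehat\kappa_r(z,z')$ be the fraction of items that enter round $r$ with record $z$ and meet an item with record $z'$.

We first show that

$$\min\widehat\ell=R(\widehat m_k)+O(1/N).\tag{14}$$

Fix a ranking and a record $z$. Each pair of items with record $z$ contributes $1/2$ to the sum in Eq. (2), in either order. The remaining contribution of such an item depends only on its gap in the order of the items with other records. Moving all items with record $z$ to the best occupied gap does not increase $\widehat\ell$. It also does not split any class that was already contiguous. So some minimizer keeps equal records together, which gives Eq. (14).

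The empirical quantities satisfy Eq. (4) exactly. Let $\xi$ be the error in one of the equations (3). Under the reference law $Q$ of round $r$, given $(W,M)$, the variable $N\xi$ is a sum of at most $N/2$ independent centered terms, each with range of length at most one. Hoeffding's inequality gives $\mathbb E_Qe^{N\xi^2}\le2$. By (F3) and Theorem 1,

$$\mathbb E\xi^2\le(\Lambda_{r-1}+\log2)/N\to0.\tag{15}$$

By compactness, the distance from $(\widehat m,\widehat\kappa)$ to the set of flows tends to zero in probability. The function $R$ is continuous and bounded. The lower bound now follows from Theorem 2 and Eq. (14).

For attainability, take an optimal flow and store the records. In round $r$, for each unordered pair $z\ne z'$, form a pool with $\lfloor N\kappa_r(z,z')\rfloor$ items of record $z$ on one side and as many of record $z'$ on the other. For $z=z'$, use $\lfloor N\kappa_r(z,z)/2\rfloor$ items on each side. Form the pools in a fixed order, and shrink a pool only as far as necessary when items run out.

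This algorithm respects the budget and has $\eta\to0$, so Eq. (15) applies to it. By induction on $r$, the shortfalls are $o(N)$ and $\widehat m_r\to m_r$ in probability. By Theorem 2 and Eq. (14), $\mathrm{Risk}(\pi_F)\to V_k(c)$. ∎

### A.5 Proof of Theorem 5 and Corollary 1 for the Memory Threshold

We begin with three lemmas about an arbitrary data set in which each item is compared at most $k$ times. Distances refer to its comparison multigraph. The posterior is proportional to $e^{-V}$, where

$$V(\boldsymbol\theta)=\frac{\|\boldsymbol\theta\|^2}{2\sigma^2}+\sum_{u\text{ beat }v}\psi(\theta_u-\theta_v),\qquad\psi(x)=-\log\Phi(x/\sqrt2).$$

We use the standard bounds $0<\psi''<1/2$ and $0<-\psi'(x)\le1+\max(-x,0)/2$.

Let $\mathcal K$ be the set of probability densities $e^{-\varphi}$ on $\mathbb R$ such that $\sigma^{-2}\le\varphi''\le\sigma^{-2}+k/2$ in the weak sense and the mean has absolute value at most $k\sigma^2(1+\sigma)$. Expanding $\varphi$ at its minimum shows that these densities are positive and bounded by $Ce^{-x^2/C}$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact in $L^1$.

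**Lemma 3.** *The posterior law of each score belongs to $\mathcal K$.*

*Proof.* The lower bound on $\varphi''$ holds because marginals of log-concave functions are log-concave [Prékopa, 1973]. The upper bound follows from

$$\varphi''=\mathbb E[\partial_{ii}V\mid\theta_i]-\mathrm{Var}(\partial_iV\mid\theta_i).$$

Let $i$ have the largest posterior mean. Since $\nabla^2V\succeq\sigma^{-2}I$, the variance inequality of Brascamp and Lieb [1976] gives $\mathrm{Var}(\theta_i-\theta_j)\le2\sigma^2$. Hence $\mathbb E\max(\theta_j-\theta_i,0)\le\sqrt2\sigma$. From $\mathbb E\,\partial_iV=0$ we obtain

$$\sigma^{-2}\,\mathbb E\theta_i\le\sum_{i\text{ beat }j}\mathbb E\big[-\psi'(\theta_i-\theta_j)\big]\le k(1+\sigma).$$

The smallest mean is treated symmetrically. ∎

Let $\mathcal B_d(i)$ be the set of comparisons with an endpoint at distance less than $d$ from $i$. Let $\nu_i^d\in\mathcal K$ be the posterior of $\theta_i$ given only these comparisons.

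**Lemma 4.** *There are numbers $\epsilon_d\to0$, depending only on $d,k,\sigma$, such that for all $i,j$ at distance greater than $2d$,*

$$\big|\Pr(\theta_i<\theta_j\mid\text{data})-p(\nu_i^d,\nu_j^d)\big|\le\epsilon_d .$$

*Proof.* Let $\partial$ be the set of items at distance exactly $d$ from $i$. Given $\boldsymbol\theta_\partial=x$, the scores at smaller distance have the same law under the full and the truncated posterior. Let $\nu_{i,x}$ be its marginal at $i$. Put $\rho=(1+2/(k\sigma^2))^{-1}$. We claim that the Wasserstein distance satisfies

$$W_1(\nu_{i,x},\nu_{i,x'})\le\rho^d\|x-x'\|_\infty.\tag{16}$$

Run the Langevin diffusions of the two conditional laws with the same initial point and the same Brownian motion. Their difference $\xi$, extended by $x-x'$ on $\partial$, solves

$$\dot\xi_u=-\sigma^{-2}\xi_u-\sum_{e=\{u,v\}}c_e(t)(\xi_u-\xi_v),\qquad0\le c_e(t)\le\tfrac12 .$$

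The function $h_u=\|x-x'\|_\infty\,\rho^{\,d-\mathrm{dist}(i,u)}$ dominates $|\xi|$ initially and on $\partial$. At interior items it satisfies

$$\sigma^{-2}h_u+\sum_{e=\{u,v\}}c_e(t)(h_u-h_v)\ge h_u\Big(\sigma^{-2}-\frac k2(\rho^{-1}-1)\Big)=0 .$$

The maximum principle gives $|\xi_u(t)|\le h_u$ for all $t$. Letting $t\to\infty$ proves Eq. (16).

Since $|\partial|\le k^d$, Lemma 3 gives $\mathbb E\|\boldsymbol\theta_\partial\|_\infty\le C\sqrt d$ under both posteriors. The law $\nu_i^d$ is a mixture of the laws $\nu_{i,x'}$. Therefore

$$\mathbb E\,W_1(\nu_{i,\boldsymbol\theta_\partial},\nu_i^d)\le C\sqrt d\,\rho^d,$$

and the same holds for $j$.

Given both boundaries, $\theta_i$ and $\theta_j$ are independent. Their conditional laws obey the curvature bounds in the definition of $\mathcal K$, so their densities are bounded by $C$. On such laws, $p$ is $C$-Lipschitz for $W_1$ in each argument. The lemma follows. ∎

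**Lemma 5.** *There is $\zeta=\zeta(k,\sigma)>0$ with the following property. Suppose that the comparisons form a tree containing a path $a,b,b'$. Let $\nu^+$ and $\nu^-$ be the posteriors of $\theta_a$ when $b$ beats $b'$ and when $b$ loses to $b'$, with all other outcomes fixed. Then $p(\nu,\nu^+)-p(\nu,\nu^-)\ge\zeta$ for every $\nu\in\mathcal K$.*

*Proof.* Delete the two edges of the path. The three scores become independent, with posteriors $\alpha,\beta,\beta'\in\mathcal K$. If $y$ is the result of $a$ against $b$, then

$$\nu^\pm(x)\propto\alpha(x)\int f_y(x,x')\beta(x')g_\pm(x')\,dx',\qquad g_\pm(x')=\int f_{\pm1}(x',x'')\beta'(x'')\,dx''.$$

The ratio $g_+/g_-$ is strictly increasing. Also $\partial_x\partial_{x'}\log f_y>0$, so the law of $x'$ with density proportional to $f_y(x,x')\beta(x')g_-(x')$ increases strictly with $x$ in likelihood ratio order. Up to a constant, $\nu^+(x)/\nu^-(x)$ is the mean of $g_+/g_-$ under this law. It is therefore strictly increasing.

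The distribution function of $\nu$ is strictly increasing, so $p(\nu,\nu^+)>p(\nu,\nu^-)$. For each $y$, the difference is continuous in $(\alpha,\beta,\beta',\nu)\in\mathcal K^4$. Compactness gives a uniform positive lower bound. ∎

*Proof of Theorem 5.* Fix $d\ge2$ with $\epsilon_d\le\zeta/4$. Suppose that $\mathrm{Risk}(\pi)<R_N^*+\varepsilon$, where $\varepsilon$ is chosen below. Put $S=S_{k-1}$ and $U_a=\pi(a)/N$. Let $M_r$ be the perfect matching of round $r$. Fix $r<k$, and let $b(a)$ be the partner of $a$ in $M_r$.

**Step 1: a good ranking is nearly sorted within each type.** Call $a$ *regular* if $\mathcal B_d(a)$ is a tree. Exploring $\mathcal B_d(a)$ exposes boundedly many edges, each of which closes a cycle with probability $O(1/N)$. So the expected number of irregular items is $O(1)$.

The *type* of a regular item $a$ is the isomorphism class of the rooted tree $\mathcal B_d(a)$, marked with round numbers and outcomes, but with the outcome of $b(a)$ in round $k$ erased. The set $\mathcal T$ of possible types is finite and does not depend on $N$. Call $a$ *positive* if $b(a)$ wins in round $k$, and *negative* otherwise.

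Within each type, move all positive items above all negative ones, using the same set of positions. This can be done by disjoint swaps, each exchanging a positive $i$ and a negative $j$ with $\pi(i)<\pi(j)$. Call the result $\pi'$, and put $U'_a=\pi'(a)/N$.

Consider one swap and an item $l$ positioned between $i$ and $j$. The posterior expected number of discordant pairs among $\{i,l\}$ and $\{j,l\}$ falls by

$$2\big[\Pr(\theta_l<\theta_i\mid\text{data})-\Pr(\theta_l<\theta_j\mid\text{data})\big].$$

By Lemmas 4 and 5, this is at least $2(\zeta-2\epsilon_d)\ge\zeta$, unless $l$ is one of the boundedly many items within distance $2d$ of $i$ or $j$. The swap therefore saves at least $\zeta(\pi(j)-\pi(i))-C$ discordant pairs. Summing over the swaps and using $\mathrm{Risk}(\pi')\ge R_N^*$ gives

$$\mathbb E\sum_a|U'_a-U_a|\le\varepsilon N/\zeta+O(1).\tag{17}$$

**Step 2: short lists of candidates.** Let $\omega_b$ be the indicator that $b$ wins in round $k$. Define

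$$X_b=\omega_b-\mathbb E[\omega_b\mid\boldsymbol\theta,M_k],\qquad t_{ab}=\mathbb E[U_aX_b\mid\boldsymbol\theta,S].$$

Given $(\boldsymbol\theta,S,M_k)$, the $X_b$ are centered, opposite within a matched pair, and independent across pairs. So $\mathbb E[(\sum_bv_bX_b)^2\mid\boldsymbol\theta,S]\le\|v\|^2$ for every $v\in\mathbb R^N$. Taking $v_b=t_{ab}$ and applying the Cauchy–Schwarz inequality gives $\sum_bt_{ab}^2\le1$.

For $t>0$, the list $\mathcal L_a=\{b:t_{ab}\ge t\}$ is thus determined by $(\boldsymbol\theta,S)$ and has at most $t^{-2}$ elements. Let $\mathcal A=\{a:b(a)\notin\mathcal L_a\}$.

Let $\mathcal H$ be the entire history of the first $k-1$ rounds, including $S$. The set $\mathcal A$ is determined by $(\boldsymbol\theta,\mathcal H)$. Given $(\boldsymbol\theta,S)$, the last round and the output are independent of $\mathcal H$. Hence

$$\mathbb E\sum_{a\in\mathcal A}U_aX_{b(a)}=\mathbb E\sum_{a\in\mathcal A}t_{a,b(a)}\le tN.\tag{18}$$

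**Step 3: the lists contain most opponents.** For each type $\vartheta$, choose $u_\vartheta\in[0,1]$ separating the values $U'_a$ of its positive and negative items. For an item $a$ of type $\vartheta$,

$$U'_aX_{b(a)}=|U'_a-u_\vartheta|\,|X_{b(a)}|+u_\vartheta X_{b(a)}.\tag{19}$$

Given $(\boldsymbol\theta,\mathcal H,M_k)$, the variable $\mathbf 1\{a\text{ has type }\vartheta\}X_{b(a)}$ is centered, because the type omits the outcome in question. It depends only on outcomes in $\mathcal B_d(a)$, so it is independent of all but boundedly many of the other such variables. Their sum over $a\in\mathcal A$ has $L^2$ norm $O(\sqrt N)$. Since $|u_\vartheta|\le1$, the last terms in Eq. (19) contribute $O(\sqrt N)$ in expectation when summed over $\mathcal A$.

The law of $|X_b|$ does not depend on $b$ or $N$ and has no atom at zero. Choose $h>0$ such that

$$2h|\mathcal T|+\Pr(|X_b|\le h)\le\delta/8 .$$

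At most $2hN+1$ items of each type satisfy $|U'_a-u_\vartheta|\le h$. Since $a\mapsto b(a)$ is a bijection, Eq. (19) gives

$$\mathbb E\sum_{a\in\mathcal A}U'_aX_{b(a)}\ge h^2\big(\mathbb E|\mathcal A|-\delta N/8\big)-O(\sqrt N).\tag{20}$$

We may take the same $h$ for all $r<k$. Set $t=h^2\delta/32$ and $\varepsilon=\zeta t$. Eqs. (17), (18) and (20) then give

$$\mathbb E|\mathcal A|\le3\delta N/16+O(\sqrt N)\le\delta N/4$$

for large $N$.

**Step 4: counting bits.** Given $(\boldsymbol\theta,S)$, describe $M_r$ by the set $\mathcal A$, the name of $b(a)$ for each $a\in\mathcal A$, and the position of $b(a)$ in $\mathcal L_a$ for every other $a$. This shows that

$$H(M_r\mid\boldsymbol\theta,S)\le\frac{\delta N}4\log N+O(N).$$

The matchings $M_1,\dots,M_{k-1}$ are independent of each other and of $\boldsymbol\theta$. Each has entropy $\log((N-1)!!)=\frac N2\log N-O(N)$. Therefore

$$s\log2\ge I(M_1,\dots,M_{k-1};S\mid\boldsymbol\theta)\ge\Big(1-\frac\delta2\Big)\frac{(k-1)N}2\log N-O(N).$$

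For large $N$, this contradicts $s\le(1-\delta)s^*$. ∎

*Proof of Corollary 1.* Output a ranking that minimizes the expected loss computed from the $\widehat P_{ij}$. This needs no further memory between rounds. The risk of this ranking exceeds $R_N^*$ by at most $2\binom N2^{-1}$ times the expected total error. Now apply Theorem 5. ∎

### A.6 Proof of Proposition 1 for the Unbounded Gap

Split the items into $m+1$ equal blocks, with $m\ge4$. Call the items of block $0$ *candidates* and the others *anchors*. In round $r\le m$, match the candidates with block $r$. Then play $m'$ uniform rounds among the anchors alone. Put

$$u_i=\Phi(\theta_i/\sigma),\qquad g(x)=\Phi\big(x/\sqrt{\sigma^2+2}\big).$$

The $u_i$ are uniform on $[0,1]$, and $g(x)$ is the probability that an item with score $x$ beats an opponent drawn from the prior. As $\sigma\to\infty$, we have $\sup_x|g(x)-\Phi(x/\sigma)|\to0$. Below, $c_0,c_1,c_2$ are positive absolute constants.

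**Limited memory.** Every opponent of a candidate still has the prior as its belief. A candidate $i$ with $v$ wins therefore has belief proportional to $\mu_\varnothing\,g^v(1-g)^{m-v}$. Let $F_i$ be its distribution function. In either order, the pair $\{i,j\}$ contributes at least $\int\min(F_i,1-F_i)\,d\mu_{Z_j^k}$ to the sum in Eq. (2).

Eq. (1) gives $\sum_yq(y\mid z,z')\mu_{(z,z',y)}=\mu_z$, so every flow satisfies $\sum_zm_k(z)\mu_z=\mu_\varnothing$. By A.4, the average of the final beliefs tends to $\mu_\varnothing$ in $L^1$, in probability. Theorem 2 now gives, for a fixed candidate $i$,

$$\liminf_N\mathrm{Risk}(\pi)\ge\frac1{m+1}\,\mathbb E\int\min(F_i,1-F_i)\,d\mu_\varnothing .$$

As $\sigma\to\infty$, the number $v$ becomes uniform on $\{0,\dots,m\}$. The integral tends to the mean absolute deviation of $\mathrm{Beta}(v+1,m-v+1)$ from its median. For $m/4\le v\le3m/4$, this density is at most $c_0\sqrt m$, so the deviation is at least $1/(4c_0\sqrt m)$. Hence, for all large $\sigma$ and every $m'$,

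$$\liminf_N\mathrm{Risk}(\pi)\ge c_1m^{-3/2}.$$

**All data.** Sort the items by any estimates $\widehat u_i$, and put $e_i=|\widehat u_i-u_i|$. A discordant pair satisfies $|u_i-u_j|\le2\max(e_i,e_j)$. By the Glivenko–Cantelli theorem, the risk is at most $\frac8N\sum_i\mathbb Ee_i+o(1)$.

For an anchor $j$, let $\widehat u_j$ be its fraction of wins in the last $m'$ rounds. Its opponents are distinct with probability $1-o(1)$, so

$$\mathbb Ee_j\le\frac1{\sqrt{m'}}+\sup_x|g(x)-\Phi(x/\sigma)|+o(1).$$

For a candidate $i$, let $\widehat u_i$ be the largest estimate among the anchors that it beat, or $0$ if it beat none. With probability tending to one as $\sigma\to\infty$, all its $m$ outcomes agree with the true order. In that case, $e_i$ is at most the sum of its opponents' errors plus one spacing of $m+1$ uniform points. That spacing has mean $1/(m+2)$.

Candidates form a fraction $1/(m+1)$ of the items. For fixed $m$ and sufficiently large $\sigma$ and $m'$, it follows that $\limsup_NR_N^*\le c_2m^{-2}$. Choosing $m$ with $c_1\sqrt m/c_2>\Gamma$ completes the proof. ∎

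## References

Sepehr Assadi and Chen Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *ACM Symposium on Theory of Computing*, 2020.

Author One, Author Two, and Author Three. Conjugate Bayesian online ranking for Thurstone-Mosteller model via unified skew-normal distributions. Manuscript, n.d.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Xavier Boyen and Daphne Koller. Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*, 1998.

Herm Jan Brascamp and Elliott H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4):366–389, 1976.

George T. Cantwell and Cristopher Moore. Belief propagation for permutations, rankings, and partial orders. *Physical Review E*, 105:L052303, 2022.

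Xi Chen, Paul N. Bennett, Kevyn Collins-Thompson, and Eric Horvitz. Pairwise ranking aggregation in a crowdsourced setting. In *ACM International Conference on Web Search and Data Mining*, 2013.

Xi Chen, Kevin Jiao, and Qihang Lin. Bayesian decision process for cost-efficient dynamic ranking via crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.

Pierre Dangauthier, Ralf Herbrich, Tom Minka, and Thore Graepel. TrueSkill through time: Revisiting the history of chess. In *Advances in Neural Information Processing Systems*, 2007.

Samuel Duffield, Samuel Power, and Lorenzo Rimella. A state-space perspective on modelling and inference for online skill rating. arXiv:2308.02414, 2023.

Daniele Durante. Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika*, 106(4):765–779, 2019.

Dmitry Gavinsky, Julia Kempe, Iordanis Kerenidis, Ran Raz, and Ronald de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *ACM Symposium on Theory of Computing*, 2007.

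Mark E. Glickman. Parameter estimation in large dynamic paired comparison experiments. *Applied Statistics*, 48(3):377–394, 1999.

Ralf Herbrich, Tom Minka, and Thore Graepel. TrueSkill: A Bayesian skill rating system. In *Advances in Neural Information Processing Systems*, 2006.

Michael Kapralov and Dmitry Krachun. An optimal space lower bound for approximating MAX-CUT. In *ACM Symposium on Theory of Computing*, 2019.

Yang P. Liu, Hoai-An Nguyen, Noah G. Singer, and David P. Woodruff. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814, 2026.

OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026.

Manfred Opper. A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks*. Cambridge University Press, 1998.

András Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

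Noah G. Singer. Nine lower bound conjectures on streaming approximation algorithms for CSPs. arXiv:2510.10714, 2025.

Xiaoming Sun and David P. Woodruff. Tight bounds for graph problems in insertion streams. In *APPROX/RANDOM*, 2015.

Aäron van den Oord, Yazhe Li, and Oriol Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

Yuchen Wu, MohammadHossein Bateni, André Linhares, Filipe Miguel Gonçalves de Almeida, Andrea Montanari, Ashkan Norouzi-Fard, and Jakab Tardos. Streaming belief propagation for community detection. arXiv:2106.04805, 2021.
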